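# Sorting the weights of a generalized empirical measure, with almost sure Glivenko-Cantelli and uniform Donsker theorems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let weights be chosen from a finite set $T\subset\mathbb R^N$ after looking at an exchangeable sample. We prove that the sample can be relabelled, without changing its law, so that the chosen weights become nonincreasing up to an expected $\ell^1$ error of at most a universal constant times the Rademacher width of $T$. We apply this to weighted empirical measures of an i.i.d. sequence. For any deterministic array of probability weights and any uniformly bounded nondegenerate class, the almost sure Glivenko-Cantelli theorem holds if and only if the class is Glivenko-Cantelli and the array satisfies the strong law for fair signs. For uniformly bounded nondegenerate Donsker classes, and uniformly negligible weights that are bounded in $\ell^{2,1}$, we give a similar criterion for a Donsker theorem indexed jointly by weights and functions.

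**MSC subject classifications:** 60F15, 60F17, 60E15, 60G57.

**Keywords and phrases:** Empirical processes, random measures, Bernoulli processes, rearrangements.

**Contents:** 1. Introduction. 2. Main results. 3. Some applications of Theorems 1 and 2. 4. Proofs. References.

## 1. Introduction

Let $(Y_i)_{i\ge1}$ be i.i.d. with law $\mathbf P$ on a measurable space $(\mathfrak X,\mathcal X)$. For $t\in\ell^1$, write

$$\mu_t:=\sum_{i\ge1}t_i\delta_{Y_i},\qquad G_t:=\sum_{i\ge1}t_i(\delta_{Y_i}-\mathbf P).$$

Empirical measures, moving averages, summability means and the discrete priors of Bayesian nonparametrics provide examples of such measures. Varron (2014, 2016) proved Glivenko-Cantelli and Donsker theorems for sequences $G_{\boldsymbol\beta_n}$ under entropy conditions. His Glivenko-Cantelli theorems hold in mean or in probability. As he notes (Varron (2014, Remark 2.1)), the almost sure statement is missing, because general weights destroy the reverse submartingale behind the classical result.

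Three cases are easy. Nonincreasing weights are handled by Abel summation. Weights with $\sum_n\exp(-\delta/\|\boldsymbol\beta_n\|_2^2)<\infty$ for all $\delta>0$, the condition of Hill (1951), are handled for bounded classes by concentration and the union bound. Classes with finite bracketing numbers reduce to finitely many functions. In general, one has to control a supremum over functions and over weights at once, with no structure on either side.

We show that the order in which the weights are placed matters only through a scalar coin-tossing process. This holds at the level of measures, in total variation, and so requires no entropy condition. It leads to necessary and sufficient conditions in the limit theorems.

We now fix the notation. Let $(\epsilon_i)$ be independent fair signs. For a countable $T\subset\ell^1$, put

$$R_t:=\sum_i t_i\epsilon_i,\qquad b(T):=\mathbb E\sup_{t\in T}R_t,\qquad \bar b(T):=\mathbb E\sup_{t\in T}|R_t|.$$

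We call $b(T)$ the Rademacher width of $T$. Note that $\|t\|_\infty\le\bar b(T)$ for $t\in T$.

Let $\mathbb S$ be the cone of nonnegative elements of $\ell^1$. For $t$ in $\mathbb R^N$ or in $\mathbb S$, let $t^*$ be its nonincreasing rearrangement. The map $t\mapsto t^*$ is a contraction for both $\|\cdot\|_1$ and $\|\cdot\|_2$. For a permutation $\pi$, we write $(t\circ\pi)_i:=t_{\pi(i)}$. The total variation norm of a signed measure $\mu$ is $|\mu|(\mathfrak X)$.

To avoid measurability questions, classes $\mathcal F$ of measurable functions are taken countable. We write $\|\mu\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\mu(f)|$ and

$$\phi_{\mathcal F}(k):=\mathbb E\Big\|\sum_{i\le k}(\delta_{Y_i}-\mathbf P)\Big\|_{\mathcal F},\qquad v(\mathcal F):=\sup_{f\in\mathcal F}\mathbb E|f(Y_1)-f(Y_2)|.$$

The class is *nondegenerate* if $v(\mathcal F)>0$. By Jensen's inequality, $\phi_{\mathcal F}(k)$ is nondecreasing and $\phi_{\mathcal F}(k)/k$ is nonincreasing. A class with an integrable envelope is $\mathbf P$-Glivenko-Cantelli exactly when $\phi_{\mathcal F}(k)/k\to0$. Finally, set

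$$\Lambda_{\mathcal F}(t):=\sum_{k\ge1}|t|^*_k\,\frac{\phi_{\mathcal F}(k)}k,\qquad \|t\|_{2,1}:=\sum_{k\ge1}\frac{|t|_k^*}{\sqrt k}.$$

The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

## 2. Main results

Our first result is the sorting theorem, from which the others follow. It only requires exchangeability.

**Theorem 1.** *Let $\mathbf Y=(Y_1,\dots,Y_N)$ be exchangeable and let $T\subset\mathbb R^N$ be finite.*

1. *Let $\Psi_t$, $t\in T$, be functionals on finite signed measures that are 1-Lipschitz in total variation, with $\Psi_t(\mu_w)$ measurable for each $w\in\mathbb R^N$. Then*
$$\Big|\mathbb E\max_{t\in T}\Psi_t(\mu_t)-\mathbb E\max_{t\in T}\Psi_t(\mu_{t^*})\Big|\le C\,b(T).\tag{1}$$
2. *Let $\boldsymbol\beta$ be a $T$-valued random vector, depending on $\mathbf Y$ in any way. On an extension of the probability space, there is a random permutation $\rho$ such that*
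$$\mathbf Y\circ\rho=_d\mathbf Y\qquad\text{and}\qquad\mathbb E\|\boldsymbol\beta\circ\rho-\boldsymbol\beta^*\|_1\le C\,b(T).\tag{2}$$

**Remark 2.1.** The constant does not depend on $N$, on $T$ or on the law of $\mathbf Y$. Both bounds have the optimal order for every set $T$ made of rearrangements of one vector $u$. To see this, let the $Y_i$ be fair signs. With $\Psi_t(\mu)=\int y\,d\mu(y)$, the left side of (1) equals $b(T)$. If $\boldsymbol\beta$ maximizes $\langle t,\mathbf Y\rangle$ over $T$ and $\mathbf Y\circ\rho=_d\mathbf Y$, then

$$b(T)=\mathbb E\langle\boldsymbol\beta\circ\rho-u,\mathbf Y\circ\rho\rangle\le\mathbb E\|\boldsymbol\beta\circ\rho-u\|_1.$$

From now on, the $Y_i$ are i.i.d. Theorem 1 gives a multiplier inequality that is uniform in the weights.

**Corollary 1.** *Let $\mathcal F$ be any class of functions bounded by 1. For countable $T\subset\mathbb S$, each of the quantities $\mathbb E\sup_T\|G_t\|_{\mathcal F}$ and $\mathbb E\sup_T\|G_{t^*}\|_{\mathcal F}$ is at most the other plus $Cb(T)$. For countable $T\subset\ell^1$,*

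$$\tfrac12v(\mathcal F)\,\bar b(T)\le\mathbb E\sup_{t\in T}\|G_t\|_{\mathcal F}\le C\Big(\bar b(T)+\sup_{t\in T}\Lambda_{\mathcal F}(t)\Big).\tag{3}$$

Our second result is of Glivenko-Cantelli type. An array of weights corresponds to $T_n=\{\boldsymbol\beta_n\}$.

**Theorem 2.** *Let $T_n$, $n\ge1$, be nonempty countable subsets of $\{t\in\mathbb S,\ \|t\|_1=1\}$. Consider the assertions*

$$\sup_{t\in T_n}|R_t|\to0\quad\text{almost surely},\tag{4}$$

$$\sup_{t\in T_n}\|\mu_t-\mathbf P\|_{\mathcal F}\to0\quad\text{almost surely}.\tag{5}$$

1. *If $\mathcal F$ is uniformly bounded and nondegenerate, then (5) holds if and only if $\mathcal F$ is $\mathbf P$-Glivenko-Cantelli and (4) holds. The same is true with convergence in probability in both (4) and (5).*
2. *Let $\mathcal F$ be $\mathbf P$-Glivenko-Cantelli with an integrable envelope $F$. If (4) holds and $\sup_{t\in T_n}|G_t(F)|\to0$ almost surely, then (5) holds.*

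**Remark 2.2.** For an array, (4) is the classical *Borel property* of a summability method (Hill (1951)). A random array, given which the $Y_i$ are i.i.d., is covered by conditioning. Since (5) is uniform over $T_n$, it also covers weights selected from $T_n$ after seeing the data.

Our third result is of Donsker type.

**Theorem 3.** *Let $\mathcal F$ be a uniformly bounded, nondegenerate $\mathbf P$-Donsker class. Let $\Theta$ be countable and, for each $n$, let $\{\boldsymbol\beta_n(\theta),\ \theta\in\Theta\}$ be a bounded subset of $\ell^1$. Assume that*

$$\sup_{n,\theta}\|\boldsymbol\beta_n(\theta)\|_{2,1}<\infty,\qquad\sup_\theta\|\boldsymbol\beta_n(\theta)\|_\infty\to0.\tag{6}$$

*Then $(\theta,f)\mapsto G_{\boldsymbol\beta_n(\theta)}(f)$ converges weakly to a tight limit in $\ell^\infty(\Theta\times\mathcal F)$ if and only if $\theta\mapsto R_{\boldsymbol\beta_n(\theta)}$ converges weakly to a tight limit in $\ell^\infty(\Theta)$. The first limit is then centered Gaussian, with covariance*

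$$\lim_n\langle\boldsymbol\beta_n(\theta),\boldsymbol\beta_n(\theta')\rangle\;\mathrm{Cov}_{\mathbf P}(f,f').$$

**Remark 2.3.** These results relate to earlier work as follows.

1. Theorem 2 supplies the almost sure statement missing from Varron (2014), for one i.i.d. sequence. Varron also allows the law of the sample to vary with $n$, which we do not. His Donsker theorem concerns one weight vector for each $n$, under a uniform entropy condition. It needs neither bounded functions nor the norm $\|\cdot\|_{2,1}$, so it is not contained in Theorem 3. Hu and Zhang (2020) prove almost sure results for the distribution functions of several particular priors.
2. Sufficiency in point 1 of Theorem 2 is elementary under finite bracketing. By van Handel (2013), this includes separable uniformly bounded classes that are Glivenko-Cantelli for *every* law. Theorem 2 assumes the property only for $\mathbf P$, and that assumption is necessary.
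3. For a single weight vector, the upper bound in (3) is a known type of multiplier inequality; see Ledoux and Talagrand (1986) and Han and Wellner (2019). The first condition in (6) is the analogue of the $L_{2,1}$ condition in the former paper. For Vapnik-Chervonenkis classes of sets, a bound uniform in the weights follows from the maximal inequality of Bednorz and Latała (2014).
4. The closest predecessor of (1) is the deviation inequality of Schechtman (2006) for norms of Gaussian sums. He compares two weight vectors of equal length by a reflection, and Lemma 4.3 adapts this idea. A general law has no rotation invariance. Our substitute is Lemma 4.2, which writes any permutation as a product of four involutions of comparable quadratic cost.
5. Our proofs rely on the Bernoulli theorem of Bednorz and Latała (2014), and on Talagrand's majorizing measure theorem and convex distance inequality. The forms we use are stated in §4.

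Section 3 gives applications, each followed by its proof, and shows that a natural strengthening of (3) is false. The three theorems and Corollary 1 are proved in §4.

## 3. Some applications of Theorems 1 and 2

### 3.1. Subsamples selected from the data

Suppose that a subgroup of the observations is chosen, after inspection of the data, from a list of candidates fixed in advance. The next result says that the chosen subsample is an i.i.d. sample in which a controlled number of points have been replaced.

**Corollary 2.** *Let $\mathcal C$ be a family of $k$-element subsets of $\{1,\dots,N\}$, and let $\hat A\in\mathcal C$ depend on the data in any way. There are distinct random indices $i_1,\dots,i_k$ such that $(Y_{i_1},\dots,Y_{i_k})$ has law $\mathbf P^{\otimes k}$ and*

$$\mathbb E\,\big|\hat A\,\triangle\,\{i_1,\dots,i_k\}\big|\le C\,\mathbb E\max_{A\in\mathcal C}\sum_{i\in A}\epsilon_i.$$

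*If $\mathcal C$ has Vapnik-Chervonenkis dimension $d\ge1$, the right side is at most $C\sqrt{dk\log(eN/k)}$.*

*Proof.* Apply (2) to the indicator vectors of the sets in $\mathcal C$, and put $i_j:=\rho(j)$. For the last claim, the Euclidean covering number of this family at radius $r\le\sqrt k$ has logarithm at most $Cd\log(eN/r^2)$ (Van der Vaart and Wellner (1996, Theorem 2.6.4)). Dudley's entropy integral gives the result. ∎

**Remark 3.1.** The transportation inequality of Marton (1986) gives such a coupling with $\sqrt{k\log|\mathcal C|}$ on the right side. Corollary 2 replaces this by the Rademacher width, which is optimal for every $\mathcal C$ by Remark 2.1. It bounds at once the selection bias of all symmetric statistics with bounded differences.

### 3.2. Summability methods and almost sure rates

Point 2 of Theorem 2 lifts scalar strong laws to every Glivenko-Cantelli class with a suitable envelope $F$. Here are two examples.

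- Take $\beta_{i,n}=w_i/W_n$ for $i\le n$, with $w_i>0$ and $W_n=\sum_{i\le n}w_i\to\infty$. If $\#\{n,\ W_n/w_n\le x\}=O(x)$, the strong law of Jamison, Orey and Pruitt (1965) gives (5) whenever $\mathbf P(F)<\infty$.
- For the Euler weights $\beta_{i,n}=2^{-n}\binom n{i-1}$, the strong law of Chow (1973) gives (5) whenever $\mathbf P(F^2)<\infty$.

Rates can be lifted too. In the next statement, the normalization is absorbed in the weights.

**Corollary 3.** *Let $\mathcal F$ be a nondegenerate class bounded by 1, and let $\boldsymbol\beta_n\in\ell^1$ satisfy $\|\boldsymbol\beta_n\|_\infty\to0$. Then $\lambda:=\limsup_n|R_{\boldsymbol\beta_n}|$ and $L:=\limsup_n\|G_{\boldsymbol\beta_n}\|_{\mathcal F}$ are almost surely constant, and*

$$c\,v(\mathcal F)\,\lambda\le L\le C\big(\lambda+\limsup_n\Lambda_{\mathcal F}(\boldsymbol\beta_n)\big).$$

*If $\mathcal F$ is $\mathbf P$-Donsker and $\|\boldsymbol\beta_n\|_{2,1}\to0$, the last term vanishes.*

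We need a standard lemma, which is used again in §4.

**Lemma 3.1.** *Let $(\xi_i)$ be i.i.d., symmetric and bounded by 2. Let $T\subset\ell^1$ be countable, and put $S:=\sup_T|\sum_it_i\xi_i|$. Then $\mathbb E|\xi_1|\,\bar b(T)\le\mathbb ES$. Moreover, for a universal $c_0>0$,*

$$\mathbb P(S>q)\le c_0\quad\Longrightarrow\quad\mathbb ES\le C\big(q+\sup_{t\in T}\|t\|_\infty\big).$$

*Proof.* For the first claim, write $\xi_i=_d\epsilon_i|\xi_i|$ and use Jensen's inequality given the signs. The second is the Hoffmann-Jørgensen inequality (Ledoux and Talagrand (1991, Proposition 6.8)). Apply it to finite subsets of $T$ and to partial sums, whose tails are at most twice those of $S$ by symmetry, and pass to the limit. ∎

*Proof of Corollary 3.* Both upper limits are constant by the zero-one law. Put $U_m:=\{\boldsymbol\beta_n,\ n\ge m\}$ and $b_\infty:=\lim_m\bar b(U_m)$, so that $\lambda\le b_\infty$.

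Lemma 3.1 with $\xi_i=\epsilon_i$ and $q>\lambda$ gives $b_\infty\le C\lambda$. The upper bound then follows from (3), applied to $U_m$. Next take $\xi_i=f(Y_i)-f(Y_i')$, where $(Y_i')$ is an independent copy of $(Y_i)$, and $q>2L$. The lemma gives $v(\mathcal F)b_\infty\le CL$, hence the lower bound. Finally, a Donsker class satisfies $\phi_{\mathcal F}(k)=O(\sqrt k)$. ∎

### 3.3. A discussion of Chevet's inequality

For Gaussian sums, the inequality of Chevet (1978) moves the supremum over weights outside the expectation, at the cost of a scalar width. One may hope that $\Lambda_{\mathcal F}(t)$ can likewise be replaced by $\mathbb E\|G_t\|_{\mathcal F}$ in (3). By Corollary 1, this is true when the elements of $T\subset\mathbb S$ share the same rearrangement. It is false in general.

**Proposition 3.1.** *There is a law $\mathbf P$ such that, for each $r\ge1$, some finite class $\mathcal F$ bounded by 1 and some finite $T\subset\mathbb S$ satisfy*

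$$\bar b(T)+\max_{t\in T}\mathbb E\|G_t\|_{\mathcal F}\le C,\qquad\mathbb E\max_{t\in T}\|G_t\|_{\mathcal F}\ge r/4-C.$$

*Proof.* We use the coding device of Maurey and Rosenthal (1977). Let $\mathbf P$ be the law of an array $(y_{m,k})$ of independent fair signs. For $m\in\mathbb M:=\{2,4,8,\dots\}$, choose disjoint sets $B_m\subset\mathbb N$ of size $16^m$, and put

$$e_m:=8^{-m}\mathbb 1_{B_m},\qquad g_{m,k}:=2^{-m}y_{m,k}\quad(1\le k\le2^{16^m}).$$

The variable $Z_{m,k}:=G_{e_m}(g_{m,k})$ is an average of $16^m$ signs, so $|Z_{m,k}|\le1$ and $\mathbb E|Z_{m,k}|\le4^{-m}$. With probability at least $1-1/e$, some $k$ has $Z_{m,k}=1$. Hence $\mathbb E\max_kZ_{m,k}\ge1/4$.

We also have $\mathbb E\max_k|G_{e_m}(g_{l,k})|\le2^{1-|m-l|}$, by the trivial bound if $l>m$ and by the subgaussian maximal inequality if $l<m$. Therefore $X:=\sum_{l\ne m}\max_k|G_{e_m}(g_{l,k})|$, the sum being over pairs in $\mathbb M$, satisfies $\mathbb EX\le C$.

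Fix an injection $\kappa$ from finite sequences of pairs $(m,k)$, including the empty one, into $\mathbb M$. Call $(m_j,k_j)_{j\le r}$ *special* if $m_j=\kappa((m_i,k_i)_{i<j})$ for every $j$. Let $T$ and $\mathcal F$ consist of the sums $\sum_je_{m_j}$ and $\sum_jg_{m_j,k_j}$ along special sequences. Then $\bar b(T)\le\sum_m\|e_m\|_2\le1$.

If two special sequences share a value of $m$, it occurs at the same position, and all their earlier pairs agree. So, for $t$ built from $(m_j,k_j)$,

$$\|G_t\|_{\mathcal F}\le X+1+\sum_j|Z_{m_j,k_j}|,$$

which has expectation at most $C$. On the other hand, build a special sequence by choosing each $k_j$ to maximize $Z_{m_j,k}$. Each step uses a fresh block of observations. The resulting pair $(t,f)$ thus satisfies $\mathbb EG_t(f)\ge r/4-\mathbb EX$. ∎

## 4. Proofs

We use two known results. The first combines Theorem 1.1 of Bednorz and Latała (2014) with the majorizing measure theorem (see Talagrand (2014)). Write $\Delta(A)$ for the Euclidean diameter of $A$.

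**Theorem A.** *For each finite $T\subset\mathbb R^N$, there are a map $t\mapsto t'$ from $T$ onto a set $T'\subset\mathbb R^N$, and successively finer partitions $(\mathcal A_k)_{k\ge0}$ of $T'$ with $\mathcal A_0=\{T'\}$ and $|\mathcal A_k|\le2^{2^k}$, such that*

$$\max_{t\in T}\|t-t'\|_1\le Cb(T),\qquad\max_{s\in T'}\sum_{k\ge0}2^{k/2}\Delta(A_k(s))\le Cb(T).\tag{7}$$

*Here $A_k(s)$ is the cell of $\mathcal A_k$ containing $s$.*

The second is a standard form of the convex distance inequality (Talagrand (1995); see Ledoux (2001, Chapter 4)).

**Theorem B.** *Let $h:\{0,1\}^m\to\mathbb R$. Suppose that for each $\eta$ there is $a(\eta)\in[0,\infty)^m$, with $\|a(\eta)\|_2^2\le V$, such that*

$$h(\eta)-h(\eta')\le\sum_ea_e(\eta)\mathbb 1_{\{\eta_e\ne\eta'_e\}}\quad\text{for all }\eta'.$$

*Under the uniform law, $h$ then deviates from its median by more than $x$ with probability at most $4e^{-x^2/(4V)}$.*

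### Proof of Theorem 1

The proof has four steps.

**Step 1: Factorization of a permutation**

Consider a convex polygon whose vertices carry real labels. The *length* $|e|$ of a side or diagonal $e$ is the absolute difference of the labels at its ends. The *width* of a triangle is the largest length of its sides. The *cost* of a triangulation is the sum of the squared widths of its triangles.

**Lemma 4.1.** *Every labelled polygon has a triangulation of cost at most $4\sum_e|e|^2$, the sum being over the sides of the polygon.*

*Proof.* There are finitely many triangulations, so by continuity we may assume that the labels are distinct.

Call a polygon *monotone* if its labels, read along the boundary, are $y_0<\dots<y_r$. We first show, by induction on $r$, that it has a triangulation of cost at most $4\ell^2$, where $\ell:=y_r-y_0$. The cost is zero if $r\le1$. Otherwise choose $j$ with $y_j\le(y_0+y_r)/2\le y_{j+1}$. The polygon with vertices $y_0,y_j,y_{j+1},y_r$ consists of at most two triangles, of total cost at most $2\ell^2$. The two remaining polygons are monotone, have fewer vertices, and have spans at most $\ell/2$. The total cost is at most $2\ell^2+2\cdot4(\ell/2)^2=4\ell^2$.

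Now take any polygon, and a triangulation that minimizes the total length of the diagonals. Each triangle has a unique longest side, and the label of the opposite vertex lies strictly between the labels of that side. No diagonal is the longest side of both adjacent triangles, since exchanging it for the other diagonal of their union would reduce the total length.

Starting from any triangle, repeatedly cross the longest side of the current triangle. The widths increase strictly, so the walk ends by leaving the polygon through a side $e$. Let $Q_e$ be the union of the triangles whose walk ends at $e$.

If $Q_e$ is nonempty, it is built from $e$ by attaching triangles one at a time along their longest sides. Each attachment inserts a vertex whose label lies between those of its two neighbours. Thus $Q_e$ is a monotone polygon of span $|e|$. The polygons $Q_e$ dissect the original one, and each can be triangulated again at cost at most $4|e|^2$. ∎

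**Lemma 4.2.** *For every $x\in\mathbb R^N$ and every permutation $\pi$, one can write $\pi=\tau_1\tau_2\tau_3\tau_4$, where each $\tau_l$ satisfies $\tau_l^2=\mathrm{id}$ and*

$$\|x\circ\tau_l-x\|_2\le5\,\|x\circ\pi-x\|_2.$$

*Proof.* Squared distances add over the cycles of $\pi$, so we may assume that $\pi$ is a single cycle. We may also assume $N\ge3$, since otherwise $\pi^2=\mathrm{id}$. Place the indices around a polygon in the order given by $\pi$, give the vertex $i$ the label $x_i$, and triangulate by Lemma 4.1.

We rebuild the cycle by inserting vertices one at a time. Start from a vertex $o$, seen as a cycle of length one, and insert a neighbour $o'$ of $o$. Then add the triangles, starting with the one on the side $oo'$, each later triangle being adjacent to an earlier one. Each triangle inserts a new vertex $w$ between two vertices $p,q$, where $q$ follows $p$ in the current cycle. Put $w^-:=p$ and $w^+:=q$. For $w\in\{o,o'\}$, put $w^-=w^+:=o$.

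Define $x^\pm_w:=x_{w^\pm}$. Each triangle contributes at most its squared width to $\|x-x^\pm\|_2^2$, and $o'$ contributes the squared length of one side. Hence

$$\|x-x^\pm\|_2^2\le5\,\|x\circ\pi-x\|_2^2.\tag{8}$$

We claim that, at every stage:

(a) if $q$ follows $p$ in the current cycle, then $q^-=p$ or $p^+=q$;

(b) the current cycle is a product $\alpha_-\alpha_+$, where $\alpha_-$ leaves the map $w\mapsto w^-$ invariant and $\alpha_+$ leaves $w\mapsto w^+$ invariant.

Both hold at the start, and (a) is preserved by the definition of $w^\pm$. To check (b), insert $w$ between $p$ and $q$, regarding $w$ as a fixed point of the old permutations. The new cycle equals both $(w\ q)\,\alpha_-\alpha_+$ and $\alpha_-\alpha_+\,(p\ w)$. If $q^-=p=w^-$, replace $\alpha_-$ by $(w\ q)\,\alpha_-$. Otherwise $p^+=q=w^+$ by (a), and we replace $\alpha_+$ by $\alpha_+\,(p\ w)$. This proves the claim.

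Thus $\pi=\alpha_-\alpha_+$ with $x^\pm\circ\alpha_\pm=x^\pm$. Any permutation is a product of two involutions that preserve each of its cycles, because a rotation is a product of two reflections. Apply this to $\alpha_-$ and to $\alpha_+$. Each resulting involution $\tau$ fixes $x^-$ or $x^+$, so $\|x\circ\tau-x\|_2\le2\|x-x^\pm\|_2$ for the corresponding sign. We conclude by (8), since $2\sqrt5<5$. ∎

The monotone pieces in Lemma 4.1 are analogous to those used for planar triangulation by Fournier and Montuno (1984). The product in (b) is the factorization of a cycle along a noncrossing partition and its complement, in the sense of Kreweras (1972). What we add is the quadratic estimate.

**Step 2: Concentration along an involution**

Let $\omega$ be a uniform random permutation of $\{1,\dots,N\}$. Given functions $\Phi_t:\mathbb R^N\to\mathbb R$ that are 1-Lipschitz for $\|\cdot\|_1$, and a finite $B\subset\mathbb R^N$, put

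$$H_B(\omega):=\max_{t\in B}\Phi_t(t^*\circ\omega).$$

**Lemma 4.3.** *If $\tau^2=\mathrm{id}$ and $\|t^*\circ\tau-t^*\|_2\le\delta$ for all $t\in B$, then*

$$\mathbb P\big(|H_B(\tau\omega)-H_B(\omega)|>x\big)\le8e^{-x^2/(32\delta^2)}.$$

*Proof.* Write $\tau$ as a product of disjoint transpositions $(i_e\ j_e)$, $e\le m$. For $\eta\in\{0,1\}^m$, let $\tau^\eta$ be the product of those with $\eta_e=1$. Take $\eta$ uniform and independent of $\omega$, and put $h(\eta):=H_B(\tau^\eta\omega)$. Since $\tau^\eta\omega$ is uniform, the difference in the statement has the law of $h(\mathbf 1-\eta)-h(\eta)$.

Condition on $\omega$. If $t$ attains the maximum in $h(\eta)$, then

$$h(\eta)-h(\eta')\le\|t^*\circ\tau^\eta-t^*\circ\tau^{\eta'}\|_1=\sum_e2|t^*_{i_e}-t^*_{j_e}|\,\mathbb 1_{\{\eta_e\ne\eta_e'\}}.$$

The squares of the coefficients sum to $2\|t^*\circ\tau-t^*\|_2^2\le2\delta^2$. The variables $h(\eta)$ and $h(\mathbf 1-\eta)$ have the same conditional law, hence a common median. Apply Theorem B to each of them at level $x/2$. ∎

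**Step 3: Chaining**

**Proposition 4.1.** *For finite $T\subset\mathbb R^N$ and functions $\Phi_t$ as above,*

$$\Big|\mathbb E\max_{t\in T}\Phi_t(t\circ\omega)-\mathbb E\max_{t\in T}\Phi_t(t^*\circ\omega)\Big|\le Cb(T).$$

*Proof.* Take $T'$ and $(\mathcal A_k)$ from Theorem A. Replacing $t$ by $t'$ inside the arguments changes each maximum by at most $Cb(T)$. We may therefore work on $T'$, attaching to $s\in T'$ the 1-Lipschitz function $\max\{\Phi_t,\ t'=s\}$, which we call $\Phi_s$. Since $T'$ is finite, (7) shows that the cells are singletons for large $k$.

For each $s\in T'$, fix a permutation $\sigma_s$ with $s=s^*\circ\sigma_s$. For each cell $A$, fix $s_A\in A$, and put

$$\sigma_A:=\sigma_{s_A},\qquad W_A:=H_A(\sigma_A\omega).$$

Then $W_{\{s\}}=\Phi_s(s\circ\omega)$, whereas $W_{T'}$ has the law of $\max_s\Phi_s(s^*\circ\omega)$. We must compare $W_{T'}$ with $\max_sW_{\{s\}}$.

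Let $B\in\mathcal A_{k+1}$ be a child of $A\in\mathcal A_k$, meaning that $B\subset A$. Put

$$\zeta_{k,B}:=|H_B(\sigma_B\omega)-H_B(\sigma_A\omega)|.$$

The variable $W_A$ is the maximum of $H_B(\sigma_A\omega)$ over the children $B$ of $A$. So $W_B\le W_A+\zeta_{k,B}$ for every child, and $W_A\le W_B+\zeta_{k,B}$ for at least one child. Iterating both inequalities gives

$$\Big|W_{T'}-\max_sW_{\{s\}}\Big|\le\max_s\sum_{k\ge0}\zeta_{k,A_{k+1}(s)}.\tag{9}$$

To bound $\zeta_{k,B}$, let $\pi:=\sigma_B\sigma_A^{-1}$ and $u:=s_B^*$. Then

$$\|u\circ\pi-u\|_2=\|s_B-s_B^*\circ\sigma_A\|_2\le\|s_B-s_A\|_2+\|s_A^*-s_B^*\|_2\le2\Delta(A).$$

Apply Lemma 4.2 to $u$ and $\pi$. Each of the four involutions satisfies, for every $s\in B$,

$$\|s^*\circ\tau_l-s^*\|_2\le\|u\circ\tau_l-u\|_2+2\|s^*-u\|_2\le12\Delta(A).$$

The difference $H_B(\pi\sigma_A\omega)-H_B(\sigma_A\omega)$ is a sum of four terms $H_B(\tau_l\omega_l)-H_B(\omega_l)$, in which each $\omega_l$ is uniform. Lemma 4.3 gives

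$$\mathbb P\big(\zeta_{k,B}>x\Delta(A)\big)\le32e^{-cx^2}.$$

For $x$ above a universal constant, it follows that $\zeta_{k,B}\le x2^{k/2}\Delta(A)$ for all $k$ and $B$, outside an event of probability at most

$$\sum_{k\ge0}2^{2^{k+1}}\cdot32e^{-cx^22^k}\le Ce^{-cx^2/2}.$$

By (7), and after integration in $x$, the right side of (9) has expectation at most $Cb(T)$. ∎

**Step 4: Exchangeability and duality**

Take $\omega$ independent of $(\mathbf Y,\boldsymbol\beta)$. By exchangeability, the family $(\mu_{w\circ\omega})_w$ has the same law as $(\mu_w)_w$. Given $\mathbf Y$, the functions $\Phi_t(w):=\Psi_t(\mu_w)$ are 1-Lipschitz for $\|\cdot\|_1$. Proposition 4.1, applied conditionally on $\mathbf Y$, proves (1).

For (2), first consider any joint law of a $T$-valued $\boldsymbol\beta$ and a uniform $\omega$, not necessarily independent. We claim that it can be coupled with a uniform permutation $\omega'$ so that

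$$\mathbb E\|\boldsymbol\beta\circ\omega-\boldsymbol\beta^*\circ\omega'\|_1\le Cb(T).\tag{10}$$

By Kantorovich duality on finite sets, the smallest value of the left side is the supremum, over real functions $\psi$ on permutations, of $\mathbb E\Phi_{\boldsymbol\beta}(\boldsymbol\beta\circ\omega)-\mathbb E\psi(\omega)$, where

$$\Phi_t(w):=\min_\pi\big\{\psi(\pi)+\|w-t^*\circ\pi\|_1\big\}.$$

These functions are 1-Lipschitz and satisfy $\Phi_t(t^*\circ\omega)\le\psi(\omega)$. Proposition 4.1 gives

$$\mathbb E\Phi_{\boldsymbol\beta}(\boldsymbol\beta\circ\omega)\le\mathbb E\max_t\Phi_t(t\circ\omega)\le\mathbb E\psi(\omega)+Cb(T),$$

which proves (10).

Return to $\omega$ independent of $(\mathbf Y,\boldsymbol\beta)$, and put $\mathbf Z:=\mathbf Y\circ\omega$. By exchangeability, $\mathbf Z$ has the law of $\mathbf Y$ and is independent of $\omega$. So (10) applies to the conditional law of $(\boldsymbol\beta,\omega)$ given $\mathbf Z$. The coupling solves a finite linear program and can be chosen measurably, for instance as the solution of least Euclidean norm.

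The resulting $\omega'$ is uniform and independent of $\mathbf Z$. Put $\rho:=\omega(\omega')^{-1}$. Then $\mathbf Y\circ\rho=\mathbf Z\circ(\omega')^{-1}$ has the law of $\mathbf Y$, and

$$\|\boldsymbol\beta\circ\rho-\boldsymbol\beta^*\|_1=\|\boldsymbol\beta\circ\omega-\boldsymbol\beta^*\circ\omega'\|_1.$$

This completes the proof of Theorem 1. ∎

### Proof of Corollary 1

By monotone convergence, we may take $T$ finite. Truncation to the first $N$ coordinates converges in $\ell^1$ and does not increase $b$, $\bar b$ or $\Lambda_{\mathcal F}$. We may therefore assume that $T\subset\mathbb R^N$.

The first assertion is (1) for $\Psi_t(\mu)=\frac12\|\mu-\mu(\mathfrak X)\mathbf P\|_{\mathcal F}$. The lower bound in (3) follows from the first claim of Lemma 3.1, with $\xi_i=f(Y_i)-f(Y_i')$.

For the upper bound, split each $t$ into its positive and negative parts. This does not increase $\Lambda_{\mathcal F}$ or $\|\cdot\|_\infty$. By the contraction principle, it does not increase $b$. By the first assertion, it thus suffices to prove, for $T\subset[0,\infty)^N$, that

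$$\mathbb E\max_{t\in T}\|G_{t^*}\|_{\mathcal F}\le Cb(T)+C\max_{t\in T}\big(\|t\|_\infty+\Lambda_{\mathcal F}(t)\big).$$

Pad vectors with zeros. For $j\ge0$, put $I_j:=\{2^j,\dots,2^{j+1}-1\}$ and

$$\bar u_j:=2^{-j}\sum_{i\in I_j}u_i,\qquad M_j:=\max_{k\in I_j}\Big\|\sum_{i=2^j}^k(\delta_{Y_i}-\mathbf P)\Big\|_{\mathcal F}.$$

Symmetrization and Lévy's inequality give $\mathbb EM_{j+1}\le4\phi_{\mathcal F}(2^{j+1})$. Hence $2^{-j}\mathbb EM_{j+1}\le8\phi_{\mathcal F}(k)/k$ for $k\in I_j$.

If $u$ is nonnegative and nonincreasing, its entries on $I_{j+1}$ are at most $\bar u_j$. Abel summation within each block then yields

$$\|G_u\|_{\mathcal F}\le2u_1+\sum_{j\ge0}\bar u_jM_{j+1}\le2u_1+8\Lambda_{\mathcal F}(u)+D(u),$$

where $D(u):=\sum_{j\ge0}\bar u_j(M_{j+1}-\mathbb EM_{j+1})$.

The process $D$ is centered and linear on $\mathbb R^N$, and $|D(u)|\le4\|u\|_1$. Changing one $Y_i$ with $i\in I_{j+1}$ changes $D(u)$ by at most $2|\bar u_j|$. The squares of these bounds sum to at most $8\|u\|_2^2$. By the bounded differences inequality, $t\mapsto D(t^*)$ has subgaussian increments for the Euclidean distance.

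Theorem A and the generic chaining bound now give

$$\mathbb E\max_{t\in T}D(t^*)\le4\max_{t\in T}\|t-t'\|_1+\mathbb E\max_{s\in T'}D(s^*)\le Cb(T).\qquad∎$$

### Proof of Theorem 2

For point 1, assume that $\mathcal F$ is bounded by 1. Put $U_m:=\bigcup_{n\ge m}T_n$ for almost sure convergence, and $U_m:=T_m$ for convergence in probability. All the variables involved are bounded. So (4) is equivalent to $\bar b(U_m)\to0$, and (5) is equivalent to $\mathbb E\sup_{U_m}\|G_t\|_{\mathcal F}\to0$.

Suppose that (4) holds and that $\mathcal F$ is Glivenko-Cantelli. For $t\in U_m$ and any $k$,

$$\Lambda_{\mathcal F}(t)\le2k\|t\|_\infty+\phi_{\mathcal F}(k)/k\le2k\,\bar b(U_m)+\phi_{\mathcal F}(k)/k.$$

Apply (3), and let $m\to\infty$ and then $k\to\infty$. This gives (5). Nondegeneracy was not used here.

Conversely, (5) implies (4) by the lower bound in (3). Next, fix $t\in U_m$. Truncate it to its first $N$ coordinates, and average over the cyclic shifts of those coordinates. By Jensen's inequality,

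$$\Big(\sum_{i\le N}t_i\Big)\frac{\phi_{\mathcal F}(N)}N\le\mathbb E\|G_t\|_{\mathcal F}.$$

Letting $N\to\infty$ and then $m\to\infty$ shows that $\mathcal F$ is Glivenko-Cantelli.

For point 2, let $\mathcal F_M:=\{f\mathbb 1_{\{F\le M\}},\ f\in\mathcal F\}$. Symmetrization and contraction give $\phi_{\mathcal F_M}(k)\le4\phi_{\mathcal F}(k)+2\sqrt k\,\mathbf P(F)$, so $\mathcal F_M$ is Glivenko-Cantelli. For probability weights $t$,

$$\|G_t\|_{\mathcal F}\le\|G_t\|_{\mathcal F_M}+|G_t(F\mathbb 1_{\{F\le M\}})|+|G_t(F)|+2\mathbf P(F\mathbb 1_{\{F>M\}}).$$

The first two terms tend to zero almost surely, uniformly over $T_n$, by the sufficiency part of point 1. The third does so by assumption. Let $M\to\infty$ along the integers. ∎

### Proof of Theorem 3

Assume that $\mathcal F$ is bounded by $1/2$, so that differences of its elements are bounded by 1. Let $K\ge1$ bound the first supremum in (6).

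**Step 1: Marginals**

We have $\|\boldsymbol\beta_n(\theta)\|_2\le\|\boldsymbol\beta_n(\theta)\|_{2,1}\le K$, and (6) implies Lindeberg's condition. Fix finitely many indices. Along any subsequence on which the corresponding inner products $\langle\boldsymbol\beta_n(\theta),\boldsymbol\beta_n(\theta')\rangle$ converge, the marginals of both processes have Gaussian limits with the limiting covariances. Since $\mathcal F$ is nondegenerate, the marginals of either process converge if and only if all these inner products converge.

**Step 2: Asymptotic tightness**

We use the criterion by finite partitions (Van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.6)). For a finite partition $\mathcal P$ of $\Theta$, let $T_n(\mathcal P)$ be the set of differences $\boldsymbol\beta_n(\theta)-\boldsymbol\beta_n(\theta')$ with $\theta,\theta'$ in a common cell. Consider the condition

$$\inf_{\mathcal P}\limsup_n\bar b(T_n(\mathcal P))=0.\tag{11}$$

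Asymptotic tightness of either process implies (11). This follows from Lemma 3.1, with $\xi_i=\epsilon_i$ or with $\xi_i=f(Y_i)-f(Y_i')$ for an $f\in\mathcal F$ that is not almost surely constant. Conversely, (11) implies asymptotic tightness of the scalar process by Markov's inequality. It remains to show that it does so for the joint process.

Since $\mathcal F$ is Donsker, each $\delta>0$ admits a finite partition of $\mathcal F$ whose class $\mathcal D_\delta$ of differences within cells satisfies $\phi_{\mathcal D_\delta}(k)\le\delta\sqrt k$ for all $k$ larger than some $k_\delta$ (Van der Vaart and Wellner (1996, Section 2.3)). Therefore

$$\Lambda_{\mathcal D_\delta}(t)\le2k_\delta\|t\|_\infty+\delta\|t\|_{2,1}.\tag{12}$$

Fix $\delta$, and let $f_1,\dots,f_r$ represent the cells. Choose $\mathcal P$ with $\limsup_n\bar b(T_n(\mathcal P))\le\delta/r$. We have

$$\|G_t\|_{\mathcal F}\le\|G_t\|_{\mathcal D_\delta}+\sum_{j\le r}|G_t(f_j)|.$$

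Symmetrization and contraction give $\mathbb E\sup_T|G_t(f_j)|\le2\bar b(T)$ for any $T$. Together with (3), (6) and (12), this yields

$$\limsup_n\mathbb E\sup_{t\in T_n(\mathcal P)}\|G_t\|_{\mathcal F}\le CK\delta.\tag{13}$$

Let $\theta_1,\dots,\theta_q$ represent the cells of $\mathcal P$, and put $\mathcal D:=\mathcal D_{\delta/q}$. For a single $t\in\mathbb S$, Abel summation gives

$$\mathbb E\|G_t\|_{\mathcal D}\le\sum_kt_k^*\big(\phi_{\mathcal D}(k)-\phi_{\mathcal D}(k-1)\big)\le\Lambda_{\mathcal D}(t),$$

because $\phi_{\mathcal D}(k)/k$ is nonincreasing. For signed $t$, the bound is doubled. So (6) and (12) give

$$\limsup_n\sum_{l\le q}\mathbb E\|G_{\boldsymbol\beta_n(\theta_l)}\|_{\mathcal D}\le2K\delta.\tag{14}$$

Take the product of $\mathcal P$ and the partition defining $\mathcal D$. By (13) and (14), the expected largest oscillation of the joint process on its cells has upper limit at most $CK\delta$. Since $\delta$ is arbitrary, the joint process is asymptotically tight. With Step 1, this proves Theorem 3. ∎
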